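\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Proof for Classification with Low Rank and Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Hazan, Livni and Mansour says that when data lie in an unknown subspace and satisfy a regularity condition, a learner that sees only some attributes can compete with the best linear classifier on the complete data. We give a short, self-contained proof. The comparison predictor is linear in the observed attributes, with weights that are low degree polynomials in the observation pattern. These weights are bounded on every pattern, including those that never occur, so Parseval's identity bounds their coefficients and one pass of gradient descent suffices. The proof also closes a gap in the original argument and needs fewer samples.
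\end{abstract}

\section{Introduction}

Medical records and tables of ratings are seldom complete, and a classifier for such data has to work with whichever attributes are present. If the complete examples lie in a low dimensional subspace, the attributes present may determine all the others. The learner, however, does not know the subspace.

Hazan, Livni and Mansour \cite{HLM} showed that it need not be found. Under a regularity condition, their main theorem provides an algorithm, polynomial in the size of its sample, whose loss is within $\epsilon$ of the best linear classifier on the complete examples. The set of missing attributes may depend on both the example and its label. {\bf We prove this theorem, with its stated parameters, from one short approximation lemma and the textbook analysis of gradient descent.}

The idea is as follows. Let $Q$ be the projection on the hidden subspace, and let $M$ be the diagonal matrix that zeroes the missing attributes. The learner sees $z=Mx$, and
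\[
Qz=Ax,\qquad\text{where } A=QMQ .
\]
If a polynomial $q(s)$ approximates $1/s$, then $w\cdot x$ is close to $u\cdot z$, where $u=Q\,q(A)\,w$. Now regard $u$ as a function of the observation pattern, defined on the \emph{whole} Boolean cube. It has low degree. It is also bounded, because $0\preceq A\preceq I$ even for patterns from which $x$ cannot be recovered. Its Fourier coefficients therefore have small Euclidean norm, which is all that gradient descent requires. We never compute a coefficient.

\paragraph{Previous work.}
The plan of approximating an inverse by a polynomial and then learning improperly is due to \cite{HLM}, whose proof is the only earlier one we know. That proof uses two rank claims to represent $w\cdot x$ through a pseudo-inverse, and replaces the pseudo-inverse by a truncated geometric series. It then expands matrix powers over sequences of indices, bounds the coefficients entry by entry, and derives a kernel. It concludes by importing an analysis of Pegasos \cite{Pegasos} and a fast rate for regularized objectives \cite{SSS}. Our proof needs no rank claims, pseudo-inverse, expansion over sequences or kernel, and neither imported theorem. Beyond linear algebra and calculus, it quotes only the Hoeffding--Azuma inequality.

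The individual tools are known. Weights that depend on the observation pattern appear in \cite{RAB}, and our features span the polynomially adaptive models of Bertsimas, Delarue and Pauphilet \cite{BDP}. The geometric series also underlies the networks of \cite{NeuMiss}. Chebyshev polynomials are the classical way to accelerate such a series \cite{GV}, and Kou, Wang and Meka \cite{KWM} use them in a different model, with random erasures at training time. Learning with low degree Fourier characters goes back to \cite{LMN}, and bounding the coefficients of a bounded polynomial by Parseval's identity is standard \cite{OD}. The gradient descent analysis, which we reproduce, is that of Zinkevich \cite{Z} with the online-to-batch conversion of \cite{CCG}. Our contribution is the observation that boundedness on all patterns lets Parseval's identity replace the explicit construction of \cite{HLM}.

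\paragraph{Is the geometric series enough?}
In \cite{HLM}, the regularity parameter $\lambda$ is a lower bound on the positive singular values of $MQ$. The positive eigenvalues of the observed block of $Q$ are then at least $\lambda^2$, whereas the proof of Lemma~2 there takes them to be at least $\lambda$. (Numbering follows the arXiv version of January 2015.)

The difference matters. Let $0<\lambda<1$, let the subspace be spanned by $w=(\lambda,\sqrt{1-\lambda^2})$, and observe the first coordinate of $x=w/\lambda$. The series with $\gamma$ terms predicts $\lambda\sum_{j<\gamma}(1-\lambda^2)^j$. Its error is $(1-\lambda^2)^\gamma/\lambda$, which exceeds the claimed $(1-\lambda)^\gamma/\lambda$. That argument thus needs a degree proportional to $1/\lambda^2$, while the theorem promises $1/\lambda$.

Our norm bound uses only the maximum of $|q|$, so we are free to take $q$ from a Chebyshev polynomial, and this gives the promised degree. If $\lambda$ is instead meant to bound the eigenvalues, the hypothesis is stronger and our proof still applies.

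\section{Problem Setup and Main Result}

Let $D$ be a distribution over triplets $(x,o,y)$, where $x\in\R^d$ is an example, $o\subseteq[d]=\{1,\dots,d\}$ is its set of observed attributes, and $y$ is a label. Write $x_o$ for the set $o$ together with the values $(x_i)_{i\in o}$. The learner receives a sample $S$ of $m$ independent copies of $(x_o,y)$.

Throughout, the loss $\ell(\cdot,y)$ is convex and $L$-Lipschitz, and $\Ex|\ell(0,y)|<\infty$ so that the risks are finite. A function $f$ is \emph{$\epsilon$-good} if
\[
\Ex\,\ell(f(x_o),y)\le \min_{\|w\|\le1}\Ex\,\ell(w\cdot x,y)+\epsilon .
\]
As usual, the failure probability satisfies $0<\delta\le1/2$. Running time counts arithmetic operations and evaluations of a subgradient of $\ell$.

\subsection{Main Result}

The following is Theorem~1 of \cite{HLM}. Regularity is recalled in Definition~\ref{def:reg}.

\begin{theorem}[Main Result]\label{thm:main}
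Let $\lambda,\epsilon>0$ and
\[
\gamma\ge\frac1\lambda\log\frac{2L}{\lambda\epsilon},\qquad
\Gamma=\frac{d^{\gamma+1}-d}{d-1}\qquad(\Gamma=\gamma\text{ if }d=1).
\]
There is an algorithm, independent of $D$, with the following guarantee. For every $\lambda$-regular $D$, given a sample of size $m\ge CL^2\Gamma^2\log(1/\delta)/\epsilon^2$, it runs in time $\mathrm{poly}(m)$ and returns an $\epsilon$-good function with probability at least $1-\delta$. Here $C$ is an absolute constant.
\end{theorem}

The proof gives a sharper statement, from which Theorem~\ref{thm:main} follows by comparing parameters.

\begin{theorem}\label{thm:sharp}
Let $0<\lambda\le1$ and $0<\epsilon<L/\lambda$, and put
\[
k=\left\lceil\frac1{2\lambda}\log\frac{4L}{\lambda\epsilon}\right\rceil,\qquad
N=\sum_{j=0}^{k-1}\binom dj .
\]
If $D$ is $\lambda$-regular and $m\ge2500\,k^4NL^2\log(1/\delta)/\epsilon^2$, then Algorithm~\ref{alg} returns an $\epsilon$-good function with probability at least $1-\delta$. It runs in time $O(mdN)$.
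\end{theorem}

For small $\epsilon$, the exponent of $d$ in this sample size is about a quarter of that in Theorem~\ref{thm:main}.

\subsection{Gradient descent over Fourier features}

Encode $x_o$ by two vectors. The \emph{pattern} $\sigma\in\{\pm1\}^d$ has $\sigma_i=1$ exactly when $i\in o$. The vector $z\in\R^d$ is $x$ with its missing entries set to zero. For $J\subseteq[d]$ let $\chi_J(\sigma)=\prod_{i\in J}\sigma_i$, and define
\[
\phi(x_o)=\bigl(\chi_J(\sigma)\,z\bigr)_{|J|<k}\in\R^{dN}.
\]
This is a list of $N$ signed copies of $z$. It is computable in time $O(dN)$ and has norm $\sqrt N\,\|z\|$.

\begin{algorithm}[h]
\caption{One pass of projected gradient descent}\label{alg}
\begin{algorithmic}[1]
\STATE Input: an integer $k\ge1$ and a sample of size $m$, with features $\phi_t$ and labels $y_t$.
\STATE Set $B=5k^2$, \ $G=L\sqrt N$, \ $\eta=B/(G\sqrt m)$ and $v_1=0$.
\FOR{$t=1$ to $m$}
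\STATE Let $g_t=\ell'(v_t\cdot\phi_t,y_t)\,\phi_t$, where $\ell'$ is a subgradient in the first argument.
\STATE Let $v_{t+1}$ be the projection of $v_t-\eta g_t$ on the ball $\{v:\|v\|\le B\}$.
\ENDFOR
\STATE Return $f_S(x_o)=\bar v\cdot\phi(x_o)$, where $\bar v=\frac1m\sum_{t=1}^m v_t$.
\end{algorithmic}
\end{algorithm}

\section{Preliminaries and Notations}

\subsection{Notations}

Norms are Euclidean and logarithms are natural. The map $P_o:\R^d\to\R^{|o|}$ keeps the coordinates in $o$, and $Q$ is the orthogonal projection on a subspace $E\subseteq\R^d$. For a pattern $\sigma$ let $M_\sigma=\frac12(I+\mathrm{diag}(\sigma))$, so that $z=M_\sigma x$. The risk of a vector $v\in\R^{dN}$ is $F(v)=\Ex\,\ell(v\cdot\phi(x_o),y)$.

\subsection{Model Assumptions}

\begin{definition}[$\lambda$-regularity \cite{HLM}]\label{def:reg}
The distribution $D$ is $\lambda$-regular, with subspace $E$, if almost surely:
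\begin{enumerate}
\item $\|P_ox\|\le1$;
\item $x\in E$;
\item $\ker(P_oQ)=\ker Q$;
\item every positive singular value of $P_oQ$ is at least $\lambda$.
\end{enumerate}
\end{definition}

By item 3, the right singular vectors of $P_oQ$ with positive singular values span $E$. Hence, almost surely,
\begin{equation}\label{eq:reg}
\|M_\sigma h\|\ge\lambda\|h\|\ \text{ for all }h\in E,\qquad x\in E,\qquad \lambda\|x\|\le\|z\|\le1 .
\end{equation}
We use regularity only through \eqref{eq:reg}.

\section{Learning under $\lambda$-regularity}

The argument has an approximation step and a learning step. Both are proved in the Appendix.

\subsection{Approximating a linear classifier}

Every linear classifier on the complete data is close to a linear classifier of small norm on the features $\phi$.

\begin{lemma}\label{lem:approx}
Let $D$ be $\lambda$-regular with $0<\lambda\le1$, and let $k\ge1$. For every $w$ with $\|w\|\le1$ there is $v^*\in\R^{dN}$ with $\|v^*\|\le5k^2$ such that, whenever \eqref{eq:reg} holds,
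\[
|v^*\cdot\phi(x_o)-w\cdot x|\le 2e^{-2\lambda k}/\lambda .
\]
\end{lemma}

\subsection{Improper learning}

The vector $v^*$ depends on the hidden subspace, but the ball containing it does not. The standard guarantee for gradient descent lets us compete with any point of this ball.

\begin{lemma}[\cite{Z,CCG}]\label{lem:sgd}
Suppose that $\|z\|\le1$ almost surely, and fix $v^*$ with $\|v^*\|\le B$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
F(\bar v)\le F(v^*)+5BG\sqrt{\log(1/\delta)/m}.
\]
\end{lemma}

Adding the two errors gives Theorem~\ref{thm:sharp}.

\section{Discussion and future work}

Hazan, Livni and Mansour also give an efficient kernel and a regret bound for their embedding. Both have immediate counterparts for ours. First,
\[
\phi(x_o)\cdot\phi(x'_{o'})=(z\cdot z')\sum_{|J|<k}\ \prod_{i\in J}\sigma_i\sigma_i' .
\]
The last sum adds the first $k$ coefficients of $\prod_{i=1}^d(1+\sigma_i\sigma'_i\xi)$, so it takes $O(dk)$ operations. Second, Lemma~\ref{lem:approx} and inequality \eqref{eq:regret} below are deterministic. On any sequence of $m$ examples satisfying \eqref{eq:reg} with a common $E$, the predictions $v_t\cdot\phi_t$ therefore have regret at most $5k^2L\sqrt{Nm}+2Lme^{-2\lambda k}/\lambda$ against every $w\cdot x$ with $\|w\|\le1$.

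The sample size in Theorem~\ref{thm:sharp} is still quasi-polynomial for fixed $\lambda$. We do not know whether an efficient learner can remove the factor $\log(1/\epsilon)$ from the exponent of $d$.

\appendix

\section{Proofs of the lemmas and theorems}

\subsection{A technical claim}

\begin{claim}\label{claim}
For $0<\lambda\le1$ and an integer $k\ge1$ there is a real polynomial $q$ of degree less than $k$ with
\[
|1-s\,q(s)|\le2e^{-2\lambda k}\ \text{ on }[\lambda^2,1],\qquad |q(s)|\le5k^2\ \text{ on }[0,1].
\]
\end{claim}

\begin{proof}
The Chebyshev polynomial $T_j$ has degree $j$ and satisfies $T_j(\cos\theta)=\cos j\theta$ and $T_j(\cosh\theta)=\cosh j\theta$. Put $c=\cosh2\lambda<4$ and
\[
r(s)=\frac{T_k(c-(c+1)s)}{\cosh 2\lambda k},\qquad q(s)=\frac{1-r(s)}{s}.
\]
Since $r(0)=1$, the function $q$ is a polynomial of degree less than $k$.

We have $(c-1)/(c+1)=\tanh^2\lambda\le\lambda^2$. So for $s\in[\lambda^2,1]$ the argument of $T_k$ lies in $[-1,1]$, and $|r(s)|\le1/\cosh2\lambda k\le2e^{-2\lambda k}$.

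For $s\in[0,1]$ the argument lies in $[-1,c]$, where $|T_j|\le\cosh2\lambda k$ for all $j\le k$. The identity
\[
T_k'(\cos\theta)=k\,\frac{\sin k\theta}{\sin\theta}=k\sum_{j=0}^{k-1}\cos\bigl((k-1-2j)\theta\bigr)
\]
shows that $T_k'$ is a sum of $k^2$ such polynomials. Thus $|r'|\le(c+1)k^2\le5k^2$ on $[0,1]$, and the mean value theorem gives the same bound for $|q|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}

Take $q$ from Claim~\ref{claim}. For \emph{every} $\sigma\in\{\pm1\}^d$ define
\[
A_\sigma=QM_\sigma Q,\qquad u(\sigma)=Q\,q(A_\sigma)\,w .
\]
The entries of $A_\sigma$ are affine in $\sigma$, so $u$ is a polynomial in $\sigma$ of degree less than $k$. Using $\sigma_i^2=1$, write $u(\sigma)=\sum_{|J|<k}\chi_J(\sigma)\,v^*_J$ with $v^*_J\in\R^d$. The vector $v^*=(v_J^*)_{|J|<k}$ then satisfies $v^*\cdot\phi(x_o)=u(\sigma)\cdot z$.

\emph{Norm.} Each $A_\sigma$ is symmetric with eigenvalues in $[0,1]$, so $\|u(\sigma)\|\le5k^2$. The characters $\chi_J$ are orthonormal under the uniform measure on the cube, and therefore
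\[
\|v^*\|^2=2^{-d}\sum_{\sigma}\|u(\sigma)\|^2\le(5k^2)^2 .
\]

\emph{Error.} Suppose that \eqref{eq:reg} holds. From $x=Qx$ we get $Qz=A_\sigma x$, and hence
\[
w\cdot x-u(\sigma)\cdot z=w\cdot\bigl(I-q(A_\sigma)A_\sigma\bigr)x .
\]
The matrix $A_\sigma$ maps $E$ into itself, and $h\cdot A_\sigma h=\|M_\sigma h\|^2\ge\lambda^2\|h\|^2$ for $h\in E$. Its eigenvalues on $E$ thus lie in $[\lambda^2,1]$. As $x\in E$, the right-hand side has absolute value at most $2e^{-2\lambda k}\|x\|\le2e^{-2\lambda k}/\lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:sgd}}

Let $\Delta_t=\ell(v_t\cdot\phi_t,y_t)-\ell(v^*\cdot\phi_t,y_t)$. Since $\|\phi_t\|\le\sqrt N$, we have $\|g_t\|\le G$ and $|\Delta_t|\le2BG$. Convexity gives $\Delta_t\le g_t\cdot(v_t-v^*)$, and projecting on the ball does not increase the distance to $v^*$. Therefore
\[
\|v_{t+1}-v^*\|^2\le\|v_t-v^*\|^2-2\eta\Delta_t+\eta^2G^2 .
\]
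Summing over $t$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^m\Delta_t\le\frac{B^2}{2\eta}+\frac{\eta mG^2}{2}=BG\sqrt m .
\end{equation}
The Hoeffding--Azuma inequality \cite{Hoeffding,Azuma} states that an adapted sequence with $|\Delta_t|\le b$ satisfies
\[
\sum_{t=1}^m\bigl(\Ex[\Delta_t\mid\text{past}]-\Delta_t\bigr)\le b\sqrt{2m\log(1/\delta)}
\]
with probability at least $1-\delta$. Here $b=2BG$. Also $\Ex[\Delta_t\mid\text{past}]=F(v_t)-F(v^*)$, because $v_t$ depends only on earlier examples. On this event, convexity of $F$ and $\delta\le1/2$ give
\[
F(\bar v)-F(v^*)\le\frac1m\sum_{t=1}^m\bigl(F(v_t)-F(v^*)\bigr)
\le\frac{BG\bigl(1+\sqrt{8\log(1/\delta)}\bigr)}{\sqrt m}
\le5BG\sqrt{\frac{\log(1/\delta)}m},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $w$ minimize $\Ex\,\ell(w\cdot x,y)$ over the unit ball, and take $v^*$ from Lemma~\ref{lem:approx}. By Lemma~\ref{lem:sgd} and the Lipschitz property, with probability at least $1-\delta$,
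\[
F(\bar v)\le\Ex\,\ell(w\cdot x,y)+\frac{2Le^{-2\lambda k}}{\lambda}+25k^2L\sqrt{\frac{N\log(1/\delta)}{m}} .
\]
The choices of $k$ and $m$ make each of the last two terms at most $\epsilon/2$. Each of the $m$ iterations takes time $O(dN)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first dispose of degenerate cases using \eqref{eq:reg}. If $\lambda>1$ then $x=0$, and if $\epsilon\ge L/\lambda$ then $L\|x\|\le\epsilon$. In either case the zero function is $\epsilon$-good. So assume $\lambda\le1$ and $\epsilon<L/\lambda$, which implies $\gamma>1/(2\lambda)\ge1/2$. If $d=1$ then $z=x$ almost surely, and Lemma~\ref{lem:sgd} with $k=1$ and $v^*$ an optimal $w$ gives the theorem.

Now let $d\ge2$, and take $k$ and $N$ from Theorem~\ref{thm:sharp}. With $a=L/(\lambda\epsilon)>1$ we have $\frac12\log4a\le\log2a$, so $k-1\le\gamma$. Also $\Gamma\ge d^\gamma-1\ge d^\gamma/4$. Hence, with absolute constants,
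\[
N\le2d^{k-1}\le8\Gamma,\qquad k^4\le(\gamma+1)^4=O(2^\gamma)=O(\Gamma).
\]
Thus $k^4N=O(\Gamma^2)$, and Theorem~\ref{thm:sharp} applies when $C$ is large enough.

Finally, $L/\epsilon>\lambda>1/(2\gamma)$ gives $m=\Omega(\Gamma^2/\gamma^2)=\Omega(\Gamma)$. Since $N\le8\Gamma$ and $d\le d^{2\gamma}\le16\Gamma^2$, the running time $O(mdN)$ is polynomial in $m$. \qed

\end{document}
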